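# From Linear to Uncomputable: Learning Nondeterministic Transducers of Known Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jardine, Chandlee, Eyraud and Heinz showed that once the states and transitions of a deterministic transducer are fixed, its outputs can be identified from positive examples in linear time and data. We ask how much determinism this requires. The linear bounds hold for every fixed structure without a cycle of input-free transitions, however ambiguous, although the constant in the data bound is not computable from the structure. They also hold for every structure that becomes deterministic when one transition is deleted. Both conditions are sharp. We construct a fixed structure with a single input-free loop, two transitions away from determinism, on which the worst-case size of every learner's characteristic samples outgrows every computable function. At three transitions away, the same holds for the *number* of examples. Both classes are nevertheless identifiable in the limit.

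**Keywords:** transduction, nondeterminism, characteristic samples, lower bounds

## 1. Introduction

OSTIA [Oncina et al., 1993] identifies the total subsequential functions in cubic time. Jardine et al. [2014] showed that prior knowledge allows much more. Their algorithm SOSFIA receives a deterministic transducer with blank outputs and fills in the blanks. For each fixed structure, it has characteristic samples with a constant number of examples and of size linear in the target.

This paper locates the point at which that result fails. There are three findings.

1. Nondeterminism alone does no harm. One algorithm achieves linear time and data on every fixed structure without input-free cycles (Theorem 13). Such structures can describe optional processes, with exponentially many outputs per input.
2. Linear time and data survive any one extra transition (Theorem 14). Two extra transitions can rule out every computable bound on the data (Theorem 18).
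3. Three extra transitions can rule out every computable bound on the number of examples, whatever their length (Theorem 17). This is our main result.

Each lower bound concerns one fixed structure with binary input and unary output. It applies to all learners, including uncomputable ones with arbitrary hypotheses.

The closest lower bounds are those of de la Higuera [1997], who excludes polynomial characteristic samples for nondeterministic automata and context-free grammars. More recently, Papazov and Flammarion [2025] excluded them for transducers observed on restricted sets of inputs. Arenas et al. [2025] obtained uncomputable sample bounds for the different task of generating from context-free families. In these results the transition graphs or grammars vary. Here the graph is fixed and known. The difference matters: equivalence is already undecidable without input-free transitions [Griffiths, 1968], yet each such structure turns out to need only linear data. On the positive side, Beros and de la Higuera [2014] learn a class of multi-valued transducers with the help of queries.

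Several of our tools are borrowed. Outputs are reconstructed by the common-prefix method of SOSFIA. The use of Ehrenfeucht's theorem for sets of outputs follows Culik and Karhumäki [1986] and Albert and Lawrence [1986]. Almagor et al. [2011] let a run of small weight expose a faulty computation of a counter machine, and we do the same. The new step in the lower bound is to make many *one-element deletions* of a small target expressible on the same structure. Each deleted element must then be shown to the learner.

§2 fixes notation and §3 defines the transducers. §4 recovers outputs from short runs. §5 gives the learning paradigm, and §6 proves two finiteness properties of the target classes. §7 presents the algorithm and §8 analyses it. §9 proves the lower bounds. §10 gives two small examples, and §11 concludes.

## 2. Preliminaries

We write $\Sigma$ and $\Delta$ for finite input and output alphabets, $\lambda$ for the empty string, and $\mathrm{lcp}$ for longest common prefix. If $w=uv$, then $u^{-1}w=v$. A pair $(w,v)$ has size $|w|+|v|$, and the size $|S|$ of a finite set of pairs is the sum of their sizes. For a relation $R$, let $R^{\le \ell}$ consist of its pairs with input length at most $\ell$. Running times refer to a unit-cost random access machine.

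We use *Ehrenfeucht's compactness theorem* [Albert and Lawrence, 1985; Guba, 1986]: every system of word equations in finitely many unknowns over a free monoid has the same solutions as one of its finite subsystems.

## 3. Representations of Rational Relations

**Definition 1** A *structure*, or output-empty transducer, is a tuple $A=\langle Q,q_0,q_f,\Sigma,E\rangle$ with finite sets $Q$ of states and $E$ of transitions. Each transition has a source, a target, and an input in $\Sigma\cup\{\rtimes,\ltimes,\lambda\}$. Parallel transitions are allowed. A *run* is a path from $q_0$ to $q_f$. We require that:

1. the transitions leaving $q_0$ are exactly those reading $\rtimes$, and none enters $q_0$;
2. the transitions entering $q_f$ are exactly those reading $\ltimes$, and none leaves $q_f$;
3. every state lies on a run.

Let $P(w)$ be the set of runs reading $\rtimes w\ltimes$. The *domain* of $A$ is the set of $w$ with $P(w)\neq\emptyset$. A *$\lambda$-cycle* is a nonempty cycle that reads no input. If there is none, every $P(w)$ is finite.

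A structure is *deterministic* if no transition reads $\lambda$ and no two transitions share both source and input. These are the structures of Jardine et al. The *distance* of a structure is the least number of transitions that must be deleted to meet these two conditions.

**Definition 2** A *labelling* of $A$ is a map $h:E\to\Delta^*$, extended to paths by concatenation. Its size is $|h|=|Q|+\sum_{e}|h(e)|$. It defines the relation
$$R_h=\{(w,h(\pi)) : w\in\Sigma^*,\ \pi\in P(w)\}.$$

## 4. Deriving an Onward Labelling

Call a run *short* if it has fewer than $3|Q|$ transitions. We show that the outputs of the short runs determine the outputs of all runs.

Fix a labelling $h$. Let $C_q$ be the lcp of the outputs of all paths from $q$ to $q_f$. Let $B_q$ be the set of such paths with fewer than $2|Q|$ transitions.

**Lemma 3** $C_q=\mathrm{lcp}\,h(B_q)$.

**Proof** Let $c=\mathrm{lcp}\,h(B_q)$. We show by induction on length that $c$ is a prefix of $h(\beta)$ for every path $\beta$ from $q$ to $q_f$.

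A path outside $B_q$ factors as $\beta=\beta_1\kappa\beta_2\kappa'\beta_3$ with nonempty cycles $\kappa,\kappa'$. The induction hypothesis applies when either cycle or both are removed. If $|c|\le|h(\beta_1)|$, we are done. Otherwise $c=h(\beta_1)c'$, where $c'$ is a prefix of both $h(\beta_2\beta_3)$ and $h(\beta_2\kappa'\beta_3)$. Then $h(\beta_1\kappa)c'$ is a common prefix of $h(\beta_1\kappa\beta_2\beta_3)$ and $h(\beta)$, and it has length at least $|c|$. The first of these two strings begins with $c$, so the second does too. ∎

Choose a shortest path $\alpha_q$ from $q_0$ to each state $q$. For a path $\alpha$ from $q_0$ to $q$ with at most $|Q|$ transitions, put
$$\mathrm{out}(\alpha)=\mathrm{lcp}\{h(\alpha\beta):\beta\in B_q\}.$$
This uses short runs only. For a transition $e$ with source $q$, define
$$g(e)=\begin{cases}\mathrm{out}(e)&\text{if }q=q_0,\\ \mathrm{out}(\alpha_q)^{-1}\,\mathrm{out}(\alpha_qe)&\text{otherwise.}\end{cases}\tag{1}$$

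**Lemma 4** The labelling $g$ is well defined and agrees with $h$ on every run.

**Proof** By Lemma 3, $\mathrm{out}(\alpha)=h(\alpha)C_q$. If $e$ leads from $q\ne q_0$ to $q'$, then $C_q$ is a prefix of $h(e)C_{q'}$, so $g(e)=C_q^{-1}h(e)C_{q'}$ is defined. By induction, $g(\alpha)=h(\alpha)C_q$ for every nonempty path $\alpha$ from $q_0$ to $q$. Finally, $C_{q_f}=\lambda$. ∎

## 5. Learning Paradigm

We use the paradigm of de la Higuera [1997] as Jardine et al. do, with relations in place of functions. A *sample* for $R$ is a finite subset of $R$. A *learner* is any map from samples to descriptions of relations.

**Definition 5 (Characteristic sample)** A sample $CS$ for $R$ is *characteristic* for a learner if the learner returns a description of $R$ on every sample $S$ with $CS\subseteq S\subseteq R$. The learner *identifies* a class if every member has a characteristic sample.

**Definition 6 (Linear time and data)** The relations of a structure are *identifiable in linear time and data* if some algorithm returns a labelling in time $O(|S|+1)$ on every sample $S$ for every $R_h$, and each $R_h$ has a characteristic sample of size $O(|h|)$. The constants may depend on the structure.

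As with SOSFIA, nothing is required of the hypothesis when the data are insufficient. Our lower bounds use the tell-tale argument of Angluin [1980].

**Lemma 7** Suppose a learner identifies a class containing $R'\subsetneq R$. Then every characteristic sample for $R$ meets $R\setminus R'$.

**Proof** Otherwise its union with a characteristic sample for $R'$ is a sample for both relations, and the learner must return both on it. ∎

## 6. Target Classes

A structure $A$ defines the class $\mathcal T_A=\{R_h : h \text{ a labelling of } A\}$. The first lemma provides test sets that do not depend on the labels.

**Lemma 8** Let $P_1,P_2,\ldots$ be finite sets of runs. There is a $k$ such that, for all labellings $g$ and $h$, if $h(P_i)\subseteq g(P_i)$ for every $i\le k$, then this holds for every $i$.

**Proof** Suppose that for each $k$ some pair $g_k,h_k$ satisfies the first $k$ inclusions but not all of them. A *matching* assigns to each $(i,\pi)$ with $\pi\in P_i$ an element of $P_i$. Choose matchings $f_k$ such that
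$$h_k(\pi)=g_k(f_k(i,\pi))\qquad(i\le k,\ \pi\in P_i).$$
Each $P_i$ is finite. By König's lemma there is therefore a matching $f$ such that, for every $m$, some $f_k$ with $k\ge m$ agrees with $f$ on all $i\le m$.

Consider the word equations $h(\pi)=g(f(i,\pi))$, for all $i$ and $\pi\in P_i$, in the $2|E|$ unknowns $h(e),g(e)$. By Ehrenfeucht's theorem, they all follow from those with $i\le m$, for some $m$. Take $k\ge m$ with $f_k$ agreeing with $f$ that far. Then $g_k,h_k$ satisfy all the equations, hence all the inclusions, a contradiction. ∎

With $\lambda$-cycles the sets $P(w)$ can be infinite, and Lemma 8 does not apply to them. Identification remains possible. This is an instance of the phenomenon of finite elasticity [Wright, 1989; Shinohara, 1994], and we include a direct proof.

**Proposition 9** If $A$ has an infinite domain, a computable learner identifies $\mathcal T_A$.

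**Proof** Let $R\in\mathcal T_A$. We first find a finite $C\subseteq R$ such that $C\subseteq R_g$ implies $R\subseteq R_g$. If there is none, enumerate $R$ and choose $g_i$ so that $R_{g_i}$ contains the first $i$ pairs but not all of $R$. Pass to a subsequence on which each label $g_i(e)$ either is constant or has length tending to infinity. For large $i$, a given pair of $R$ is produced by a run using only constant labels. It is then produced by every $g_i$ in the subsequence. So these relations all contain $R$, a contradiction.

List the labellings in order of size. On a sample $S$, the learner considers those $g$ with $|g|\le|S|$ and $S\subseteq R_g$. It returns the first one with the fewest pairs of size at most $|S|$, or a default if there is none.

Let $g^*$ be the first labelling that defines $R$. If $C\subseteq S$, every relation considered contains $R$. Only finitely many labellings precede $g^*$, and each of them whose relation contains $R$ has an extra pair. Thus $g^*$ is returned whenever $C\subseteq S$ and $|S|$ is large enough. Since $R$ is infinite, $C$ extends to a characteristic sample. ∎

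## 7. The Inference Algorithm

Let $A$ have no $\lambda$-cycle. An example does not say which run produced it, so the algorithm tries every possibility for the short runs. This leaves a bounded list of candidates, which it compares on longer and longer inputs. It does not know the constant of Lemma 8, so it continues for as long as linear time allows.

> **Data:** a structure $A$ without $\lambda$-cycles and a sample $S$
> **Result:** a labelling of $A$
>
> 1. Group the examples by input length.
> 2. In lexicographic order, try every way of assigning to each short run the output of an example with the same input. Apply (1) to these values. Whenever all quotients are defined, add the result to the list of *candidates*.
> 3. For $\ell=3|Q|,\,3|Q|+1,\ldots$, perform *round $\ell$*: among the candidates $g$ with $S^{\le\ell}\subseteq R_g$, select the first for which $R_g^{\le\ell}$ has the fewest pairs.
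> 4. Always complete the first round, and stop after $|S|$ further steps. Return the selection of the last completed round, or the all-$\lambda$ labelling if it selected nothing.
>
> **Algorithm 1**

## 8. The Theoretical Learning Result

Fix $A$ without $\lambda$-cycles. Apply Lemma 8 to the sets $P(w)$, listed by the length of $w$. This gives $k\ge3|Q|$ such that, for all $g$ and $h$,
$$R_h^{\le k}\subseteq R_g\quad\Longrightarrow\quad R_h\subseteq R_g.\tag{2}$$
If $A$ has no cycles at all, we take $k=3|Q|$.

**Lemma 10 (Characteristic Sample)** Let $R\in\mathcal T_A$ and $R^{\le k}\subseteq S\subseteq R$. Every completed round $\ell\ge k$ selects a labelling that defines $R$ and depends only on $R$.

**Proof** The candidates depend only on $R^{\le3|Q|}$. One assignment in step 2 is the true one, so by Lemma 4 some candidate defines $R$.

By (2), every candidate eligible in round $\ell$ satisfies $R\subseteq R_g$. Those defining $R$ are eligible and therefore have the fewest pairs. Any eligible candidate with equally few pairs satisfies $R_g^{\le\ell}=R^{\le\ell}$, and so $R_g\subseteq R$ by (2). Hence the round selects the first candidate that defines $R$. ∎

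**Lemma 11 (Time Complexity)** Algorithm 1 runs in time $O(|S|+1)$.

**Proof** Step 1 is a bucket sort. A sample has at most as many examples with input $w$ as there are runs in $P(w)$. Step 2 therefore tries a bounded number of assignments, each needing a bounded number of linear-time string operations. The first round evaluates each candidate on a bounded number of runs. The later rounds are cut off. ∎

**Lemma 12 (Data Complexity)** Each $R_h$ has a characteristic sample with $O(1)$ examples and size $O(|h|)$.

**Proof** The set $R_h^{\le k}$ meets both bounds. On any sample containing it, the candidates have size $O(|h|)$. The rounds up to $k$ then take at most $K_0|h|$ steps, where $K_0$ depends only on $A$. By Lemma 10, it remains to ensure that round $k$ is completed.

If $A$ has no cycle, round $k$ is the first. Otherwise, fix a run through a cycle and repeat that cycle. The cycle reads input, so each repetition increases the size of the example by at least $1$ and at most $O(|h|)$. Some example therefore has size at least $K_0|h|$ and at most $O(|h|)$. Add it to the sample. ∎

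**Theorem 13** For every structure $A$ without $\lambda$-cycles, Algorithm 1 identifies $\mathcal T_A$ in linear time and data.

**Proof** By Lemmas 10, 11 and 12. ∎

The labelling returned depends only on the target relation. With these labellings as the representations, the identification is strong in the sense of Jardine et al.

**Theorem 14** If $A$ has distance at most one, then $\mathcal T_A$ is identifiable in linear time and data.

**Proof** By Theorem 13, we may assume that the extra transition is a $\lambda$-loop $e$. Let $P(w,m)$ be the finite set of runs for $w$ that use $e$ exactly $m$ times. Erasing $e$ from any run for $w$ gives the same run. So all outputs in $h(P(w,m))$ have length $L_w+m|h(e)|$, where $L_w$ does not depend on $m$.

By Lemma 8 there is $k\ge3|Q|$ such that the equalities $g(P(w,m))=h(P(w,m))$ for $|w|,m\le k$ imply $R_g=R_h$. Let $F$ be the finite set of runs involved. Let $CS$ be the set of pairs they produce under $h$, which has size $O(|h|)$.

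For each $w$ with $|w|\le k$, the learner keeps the examples whose output lengths are among the $k+1$ smallest distinct lengths seen with $w$. If it keeps more examples than $F$ has runs, it returns a default. Otherwise it performs step 2 on them. It returns the first candidate that produces exactly the kept pairs on $F$, or a default if there is none. This takes linear time.

If $CS\subseteq S\subseteq R_h$, the kept set is $CS$, and Lemma 4 supplies a suitable candidate. Let $g$ be the one returned, and let $w$ be in the domain with $|w|\le k$. If $CS$ has a single output for $w$, the required equalities are immediate. Otherwise it has $k+1$ output lengths for $w$. Then both $g(P(w,m))$ and $h(P(w,m))$ consist of the outputs with the $(m+1)$st smallest length. Hence $R_g=R_h$. ∎

The dependence on the structure cannot be made effective. The argument is that of de la Higuera [1997].

**Proposition 15** There is no computable function $b$ such that every structure $A$ without $\lambda$-transitions has a learner giving each $R_h$ a characteristic sample of size at most $b(A,|h|)$.

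**Proof** Equivalence of nondeterministic transducers that read one letter per transition is undecidable [Griffiths, 1968]. Given two of them, first check that their domains, which are regular, are equal and nonempty. Add delimiters, and form the trimmed product $A$ whose transitions are pairs of transitions with the same input. The two projections give labellings $g,h$ of $A$ that define the two original relations.

Suppose $R_g$ and $R_h$ agree on all pairs of size at most $\max(b(A,|g|),b(A,|h|))$. Then the union of their characteristic samples is a sample for both, so $R_g=R_h$. This would decide equivalence. ∎

## 9. The Lower Bound

### 9.1. The Counter Machine

A counter machine has a finite control graph with distinct start and halt vertices. Its edges are called *moves*. A move increments a counter, decrements a positive counter, or checks that a counter is zero. At most one move is possible in each configuration, and none at the halt vertex. Such machines compute all partial computable functions [Minsky, 1967].

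Let $\varphi_0,\varphi_1,\ldots$ be a standard enumeration of these functions. For $x\ge1$ put $\psi(x)=\varphi_e(x)$, where $2^e$ is the largest power of two dividing $x$. Fix a machine $M$ with $d$ counters that starts from $(x,0,\ldots,0)$, computes $\psi(x)$, empties all its counters, and halts. When $\psi(x)$ is defined, write $u^x$ for the sequence of moves and $T_x$ for its length. Then $T_x\ge\psi(x)$.

Let $\eta_i(\sigma)\in\{-1,0,1\}$ be the effect of move $\sigma$ on counter $i$. A *walk* is any path $u=u_1\cdots u_T$ from start to halt in the control graph. For $0\le t\le T$, put
$$c_i(t)=-\sum_{t'>t}\eta_i(u_{t'}).$$
These are the counter values computed backwards from zero. A walk is the halting computation of $M$ on $x$ if and only if

- (a) $c_1(0)=x$ and $c_i(0)=0$ for $i\ge2$;
- (b) $c_i(t)\ge0$ for all $i$ and all $t<T$;
- (c) $c_i(t-1)=0$ whenever $u_t$ checks that counter $i$ is zero.

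### 9.2. The Structure

The input alphabet consists of the moves, a padding letter $b$, two markers $\#$ and $\bot$, and the *probes* of Table 1. The moves and $b$ are called *counted* letters, and we set $\eta_i(b)=0$. The table has integer parameters $x\ge1$ and $y,z\ge0$, which will affect only the labels.

| Probe $\gamma$ | Kind | Offset $o_\gamma$ | Weight $\omega_\gamma(\sigma)$ of a counted letter |
|---|---|---|---|
| $\mathsf{pos}_i$ | open | $1$ | $-\eta_i(\sigma)$ |
| $\mathsf{neg}_i$ | open | $1$ | $\eta_i(\sigma)$ |
| $\mathsf{in}^+$ | open | $1-x$ | $-\eta_1(\sigma)$ |
| $\mathsf{in}^-$ | open | $1+x$ | $\eta_1(\sigma)$ |
| $\mathsf{floor}$ | closed | $0$ | $-1$ |
| $\mathsf{under}$ | closed | $y$ | $-1$ |
| $\mathsf{over}$ | open | $z$ | $-1$ if $\sigma=b$, otherwise $0$ |

*Table 1: The probes, for $1\le i\le d$.*

For a walk $u$ and $m\ge0$, define
$$w(u,m)=H\,B(u_1)\cdots B(u_T)\,(\#\mathsf{floor}\;b)^m\,\bot,$$
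where
$$H=\#\mathsf{in}^+\;\#\mathsf{in}^-\;\#\mathsf{over}\;\#\mathsf{neg}_2\cdots\#\mathsf{neg}_d,$$
$$B(\sigma)=\#\mathsf{pos}_1\cdots\#\mathsf{pos}_d\;\#\mathsf{floor}\;\#\mathsf{under}\;Z(\sigma)\;\sigma.$$
Here $Z(\sigma)=\#\mathsf{neg}_i$ if $\sigma$ checks that counter $i$ is zero, and $Z(\sigma)=\lambda$ otherwise. The set $W$ of all the words $w(u,m)$ is regular.

The structure $A_3$ has the following transitions.

1. The state $q_0$ goes on $\rtimes$ to a state $p$, which has a loop on every letter.
2. The state $p$ also goes on $\#$ to $p'$, which goes on each probe $\gamma$ to a state $q_\gamma$.
3. Each $q_\gamma$ has a loop on every letter except $\bot$. On $\bot$ it goes to $r$ if $\gamma$ is open, and to $s$ if $\gamma$ is closed.
4. The state $r$ has a loop on every letter and one $\lambda$-loop. Both $r$ and $s$ go to $q_f$ on $\ltimes$.
5. The state $q_0$ also goes on $\rtimes$ to a deterministic automaton $D$. This automaton enters $r$ as soon as the input read is no longer a prefix of a word of $W$. It has no other exit.

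Deleting the $\#$-loop at $p$, the $\lambda$-loop, and the transition into $D$ removes all nondeterminism. So $A_3$ has distance at most three.

Define a labelling $h_{x,y,z}$ over $\Delta=\{a\}$ as follows.

- The $\lambda$-loop outputs $a$, as does each loop at $p$ on a counted letter.
- The transition from $p'$ to $q_\gamma$ outputs $a^{x+o_\gamma}$.
- The loop at $q_\gamma$ on a counted letter $\sigma$ outputs $a^{1+\omega_\gamma(\sigma)}$.
- Every other transition outputs $\lambda$.

All exponents are nonnegative. Write $R_{x,y,z}$ for the relation defined.

### 9.3. Deleting One Pair

**Lemma 16** If $M$ halts on $x$ and $1\le j\le T_x$, then $R_{x,0,0}$ contains the pair
$$\big(w(u^x,j),\;a^{\,x+T_x+j}\big),$$
and $R_{x,j,j+1}$ is $R_{x,0,0}$ with exactly this pair removed.

**Proof** If an input is not a prefix of a word of $W$, the runs through $D$ give it every output in $a^*$. If it is a proper prefix of such a word, it contains no $\bot$ and has no run. In both cases $y$ and $z$ are irrelevant.

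Now take the input $w(u,m)$, with $u$ of length $T$. A run leaves $p$ at one occurrence of a factor $\#\gamma$, and every occurrence can be chosen. Define the *value* of the occurrence to be $o_\gamma$ plus the $\omega_\gamma$-weights of the counted letters after it. Without the $\lambda$-loop, the output length is $x+T+m$ plus this value. An open probe also yields every greater length.

Let $V$ be the set of output lengths, each reduced by $x+T+m$. The values are as follows, where $t$ is the number of moves preceding the occurrence.

| Probe | Values |
|---|---|
| $\mathsf{pos}_i$ | $1+c_i(t)$ |
| $\mathsf{neg}_i$ | $1-c_i(t)$ |
| $\mathsf{in}^\pm$ | $1\pm(c_1(0)-x)$ |
| $\mathsf{floor}$ | $-1,\ldots,-(T+m)$ |
| $\mathsf{under}$ | $y-m-1,\ldots,y-m-T$ |
| $\mathsf{over}$ | $z-m$ |

One of the open probes $\mathsf{in}^\pm$ has value at most $1$, so it supplies every positive integer to $V$. The probe $\mathsf{floor}$ supplies $-1,\ldots,-(T+m)$. Everything supplied by $\mathsf{under}$ and $\mathsf{over}$ is at least $-(T+m)$. Consequently, $y$ and $z$ affect only whether $0\in V$.

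The probes in the first three rows are open. They fail to supply $0$ exactly when all their values are at least $1$. By their placement in $H$ and the blocks $B(u_t)$, this is equivalent to (a), (b) and (c), that is, to $u=u^x$.

For $u=u^x$, therefore, $0\in V$ if and only if $\mathsf{under}$ or $\mathsf{over}$ supplies it. This happens exactly when
$$1\le y-m\le T_x\qquad\text{or}\qquad m\ge z.$$
For $(y,z)=(0,0)$, the condition always holds. For $(y,z)=(j,j+1)$ with $j\le T_x$, it holds exactly when $m\ne j$. ∎

**Theorem 17** There is a structure with binary input, distance at most three and a single $\lambda$-transition, whose class over $\Delta=\{a\}$ has the following properties.

1. A computable learner identifies it.
2. For every learner identifying it, every computable $f$ and all sufficiently large $n$, there is a labelling $h$ with $|h|\le n$ such that every characteristic sample for $R_h$ has more than $f(n)$ examples.

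**Proof** We first prove (2) for $A_3$. Suppose $M$ halts on $x$. By Lemmas 7 and 16, every characteristic sample for $R_{x,0,0}$ contains all $T_x$ pairs of Lemma 16. Moreover, $|h_{x,0,0}|\le Kx$ for a constant $K$.

We may assume that $f$ is nondecreasing. Choose $e$ with $\varphi_e(x)=f(2Kx)+1$ for all $x$. For all large $n$, the interval $[n/(2K),\,n/K]$ contains an $x\equiv2^e\pmod{2^{e+1}}$. For this $x$ we have $|h_{x,0,0}|\le n$ and
$$T_x\ge\psi(x)=f(2Kx)+1>f(n).$$

To obtain binary input, encode the letters by binary strings of equal length. Replace the letter transitions leaving each state by a prefix tree, in which the two $\#$-transitions at $p$ separate only at the last bit. Put each old label on the last edge of its code and $\lambda$ on the other edges. The distance is still at most three, and the relations above change only by an injective recoding of inputs. Finally, the domain is infinite, so Proposition 9 gives (1). ∎

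The size of samples can be forced up with one transition fewer. By Theorem 14, this is the least possible distance.

**Theorem 18** Theorem 17 also holds with "distance at most two" in place of "distance at most three" and "size greater than $f(n)$" in place of "more than $f(n)$ examples".

**Proof** Remove $D$ and the transition into it from $A_3$. Add a letter $\mathsf{new}$, with loops at $p$, $r$ and each $q_\gamma$. On this letter, let $p'$ enter a trimmed minimal deterministic acceptor for $W$. Since $W$ is prefix-free, the acceptor has one accepting state, with no outgoing transitions. Identify that state with $s$. The resulting structure has distance at most two.

For $\theta\in\{0,1\}$, extend $h_{x,1,2}$ to a labelling $g_\theta$. The transition into the acceptor outputs $a^{x+\theta}$. The acceptor outputs $a$ on counted letters, and all other new transitions output $\lambda$. Both labellings have size $O(x)$.

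A run through the acceptor exists only when the input ends in $\#\mathsf{new}\;w$ with $w\in W$. Its output length is $N+\theta$, where $N$ is $x$ plus the number of counted letters in the whole input. The probes inside $w$ already give the lengths $N+V$, with $V$ as in the proof of Lemma 16.

Suppose $M$ halts on $x$. Then $1\in V$ always, and $0\in V$ unless $w=w(u^x,1)$. Hence $R_{g_1}\subseteq R_{g_0}$, and every pair in the difference has input length greater than $T_x$. The inclusion is strict, as the input $\#\mathsf{new}\;w(u^x,1)$ shows. By Lemma 7, every characteristic sample for $R_{g_0}$ has size greater than $T_x$. The choice of $x$, the binary encoding and identifiability are as in Theorem 17. ∎

## 10. Demonstrations

### 10.1. Optional Deletion

Take one inner state with a loop on a consonant $\mathrm C$ and two loops on a vowel $\mathrm V$. The labels $\mathrm C$, $\mathrm V$ and $\lambda$ describe optional vowel deletion. The input $(\mathrm{CV})^m$ has $2^m$ outputs, so the relation is not even a finite union of functions. Theorem 13 applies to it. The theorem still applies when states are added to make deletion depend on context, or when a bounded amount of optional insertion is allowed between letters.

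### 10.2. Unbounded Insertion

A $\lambda$-loop breaks the linear bound even in a five-state structure. Let $q_0$ go on $\rtimes$ to both $p_1$ and $p_2$. Each $p_i$ loops on $b$ and goes to $r$ on $\bot$. The state $r$ has a $\lambda$-loop labelled $a$ and goes to $q_f$ on $\ltimes$.

Label the loop at $p_1$ with $a^{x+1}$. Label the loop at $p_2$ and the transition from $q_0$ to $p_2$ with $a^x$, and leave the other labels empty. The input $b^m\bot$ then has all outputs of length at least $\min\big((x+1)m,\;x+xm\big)$.

Labelling the second branch like the first gives a proper subrelation. It lacks only pairs with $m>x$, and their outputs have length greater than $x^2$. By Lemma 7, a target of size $O(x)$ needs a sample of size greater than $x^2$.

## 11. Conclusion

The linear bounds of Jardine et al. extend to all structures without input-free cycles, and to all structures within one transition of determinism. The extension is not a practical algorithm, since its data constant cannot be bounded computably. Beyond these conditions, a fixed and fully known structure with one input-free loop can require uncomputably large samples at distance two, and uncomputably many examples at distance three. We leave open whether distance two suffices for the bound on the number of examples.
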